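# Random Growth with Random Stopping: A Correction and a Short Proof of the Existence and Uniqueness Theorem for Hospital Charge and Length of Stay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Zhang and Ringland [3] that an initial density and two conditional expectations determine the joint distribution of hospital charge and length of stay (LOS). The theorem is false as printed: we give smooth counterexamples to its sufficiency, necessity and uniqueness assertions. We then prove a corrected version, under weaker smoothness assumptions, by applying one elementary conservation identity twice and subtracting. The main correction is that the charge rate and the discharge decision must be uncorrelated given the potential charge. This condition cannot be weakened, because it is equivalent to the density formulas.

## 1 Introduction

The cost of a hospital stay and its duration influence each other, so a likelihood analysis needs their joint distribution. Building on [1] and [2], Zhang and Ringland [3] modelled the charge as a Random Growth process with a Random Stopping Time (RGRST). Their main result [3, Theorem 2.4] gives a criterion for such a process to exist with prescribed conditional expectations, and asserts that these determine the distributions of charge and LOS. The resulting density formula is used again in [4] and [5].

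However, that theorem cannot be proved as stated. Its proof cuts time into steps of length $\Delta$ and, in each step, replaces conditioning on two successive charges by conditioning on the later one. The error is shown to tend to zero, but it must be $o(\Delta)$ to vanish in the sum. The proof also overlooks blow-up of an ordinary differential equation.

In this paper, we correct the statement and give a short proof of it. We label each patient by the mean trajectory on which their charge lies. The label keeps its initial distribution whether or not it is frozen at discharge. Subtracting these two facts gives necessity, uniqueness and both density formulas, with no discretization of time. We know of no earlier correction or alternative proof.

Several ingredients come from earlier work:

- The construction used for existence is that of [3].
- Conservation of probability below a mean trajectory is known as quantile motion [6]. Testing against a thin strip along a characteristic is a standard device for conservation laws [7].
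- Matching marginal distributions through conditional coefficients is the idea of the mimicking theorems [8, 9]. For killed or stopped processes, see [10, 11].
- A stronger relative of our Property 2.3 appears in [5, Equation (3.2)], as an extra assumption for a two-step estimator.

No theorem from these papers is used in our proofs.

In section 2, we prove the corrected theorem and show that its added hypothesis is sharp. In section 3, we give the counterexamples and determine exactly when the printed uniqueness assertion holds for triples with Property 2.2.

## 2 Continuous-Time RGRST Process

**Definition 2.1.** Let $Y_0\ge0$ be a random variable, $\{\epsilon_t\}$ a jointly measurable non-negative process with locally integrable paths, and $T$ a random time in $[0,\infty]$. Put

$$G_t=Y_0+\int_0^t\epsilon_s\,ds,\qquad I_t=\mathbf 1_{\{t<T\}},\qquad Y_t=Y_0+\int_0^tI_s\epsilon_s\,ds=G_{t\wedge T}.$$

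We call $\{Y_t\}$ an RGRST process, with potential charge $G_t$, LOS $T$, and total charge $Y_T$ on $\{T<\infty\}$.

This is the class considered in [3]. There the decision is written $I(\omega,Y_t,t)$, may depend freely on $\omega$, and is non-increasing in time with first zero $T$.

### 2.1 Distributions of Charge and LOS

A *triple* $(q,r,p_0)$ consists of functions $q,r\in C^1([0,\infty)^2)$ and a continuous probability density $p_0$ on $[0,\infty)$. In [3] these are called $\tilde q$, $\tilde q_1$ and $p(\cdot,0)$, and are assumed $C^2$. An RGRST process *realizes* the triple if $Y_0$ has density $p_0$ and, for every $t$,

$$E(\epsilon_t\mid G_t)=q(G_t,t),\qquad E(I_t\mid G_t)=r(G_t,t)\quad\text{a.s.}\tag{2.1}$$

Write $Dr=\partial_tr+q\,\partial_yr$. The printed theorem asserts that a realization exists if and only if

$$q\ge0,\qquad 0\le r\le1,\qquad Dr\le0\tag{2.2}$$

on the whole quadrant. It also asserts that all realizations give the same distributions of $Y_t$ and of $(Y_T,T)$.

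Let $F$ be the distribution function of $p_0$, and set

$$O=\{x>0:p_0(x)>0\}\ \subset\ J=\{x\ge0:F(x)<1\}.$$

The *characteristic* $\phi_t(x)$ is the maximal solution of $y'=q(y,t)$, $y(0)=x$, where $q(y,t):=q(0,t)$ for $y<0$. It is continuous and strictly increasing in $x$.

We need two properties, one of the triple and one of the process.

**Property 2.2.** For every $x\in O$, the characteristic $\phi_t(x)$ exists in $[0,\infty)$ for all $t\ge0$, and (2.2) holds at every point $(\phi_t(x),t)$.

**Property 2.3.** For almost every $t$, we have $E(\epsilon_tI_t\mid G_t)=E(\epsilon_t\mid G_t)\,E(I_t\mid G_t)$ a.s.

Under Property 2.2, for $x\in O$ we have $\phi_t(x)\ge x>0$ and $\partial_x\phi_t(x)=\exp\int_0^t\partial_yq(\phi_s(x),s)\,ds>0$. The image of $p_0$ under $\phi_t$ therefore has the density given by

$$\tilde p(\phi_t(x),t)=p_0(x)/\partial_x\phi_t(x)\quad(x\in O),\qquad \tilde p=0\text{ elsewhere.}$$

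Put $P=-\tilde p\,Dr$.

**Theorem 2.4.** *A triple has a realization with Property 2.3 if and only if it has Property 2.2.*

*All such realizations give the same joint distribution of charge and LOS,*

$$\Pr(Y_T\in dy,\,T\in dt)=(1-r(y,0))\,p_0(y)\,dy\,\delta_0(dt)+P(y,t)\,dy\,dt,\tag{2.3}$$

*and, for every $t$, the same density of $Y_t$,*

$$p(y,t)=(1-r(y,0))\,p_0(y)+\int_0^tP(y,s)\,ds+r(y,t)\,\tilde p(y,t).\tag{2.4}$$

The theorem rests on two lemmas, proved in Appendix A.

**Lemma 2.5.** *Take any realization of a triple. Let $S=\infty$; if Property 2.3 holds, we also allow $S=T$. Then $\phi_t(x)$ exists for all $x\in J$ and $t\ge0$. Define the label*

$$Z_t=\inf\{x\in J:G_t\le\phi_t(x)\}.$$

*For every $t$, the variable $Z_{t\wedge S}$ has density $p_0$, and $G_{t\wedge S}=\phi_{t\wedge S}(Z_{t\wedge S})$ a.s.*

**Lemma 2.6.** *Assume Property 2.2. Let $X$ have density $p_0$, and let $U$ be independent of $X$ and uniform on $(0,1)$. Then*

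$$Y_0=X,\qquad\epsilon_t=q(\phi_t(X),t),\qquad T=\inf\{t\ge0:r(\phi_t(X),t)\le U\}$$

*define a realization with Property 2.3.*

*Proof of Theorem 2.4.* Sufficiency is Lemma 2.6. Now take any realization with Property 2.3.

By Lemma 2.5, $G_t=\phi_t(Z_t)$ and $Z_t$ has density $p_0$. Since $G_t\ge0$ and (2.1) holds, for almost every $x\in O$ we have $\phi_t(x)\ge0$, and $q\ge0$, $0\le r\le1$ at $(\phi_t(x),t)$. By continuity this is true for every $x\in O$.

The labels $Z_{t\wedge T}$ and $Z_t$ have the same distribution, and they coincide on $\{T>t\}$. Subtract the contribution of that event, then use (2.1) and the fact that $Z_t$ is a function of $G_t$. For every Borel set $C\subset O$, this gives

$$\Pr(Z_T\in C,\,T\le t)=\Pr(Z_t\in C,\,T\le t)=\int_C\bigl(1-r(\phi_t(x),t)\bigr)\,p_0(x)\,dx.\tag{2.5}$$

The left side is non-decreasing in $t$ for every $C$. By continuity, $r(\phi_t(x),t)$ is non-increasing in $t$ for every $x\in O$. Its derivative is $Dr(\phi_t(x),t)$, so Property 2.2 is necessary.

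Equation (2.5) also says that $(Z_T,T)$ has mass $(1-r(x,0))p_0(x)\,dx$ at $t=0$, and density $-p_0(x)\,Dr(\phi_t(x),t)$ for $0<t<\infty$. Since $Y_T=\phi_T(Z_T)$, the substitution $y=\phi_t(x)$ gives (2.3).

Finally, $Y_t=Y_T$ on $\{T\le t\}$, while on $\{T>t\}$ the variable $Y_t=G_t$ has density $r\tilde p$. Adding the two parts gives (2.4). ∎

#### 2.1.1 Application of Theorem 2.4

Suppose that $q(0,\cdot)=0$, that $p_0>0$ on $(0,\infty)$, and that no characteristic blows up. This covers the models fitted in [3], where $q=ay$. Then Property 2.2 is exactly the printed condition (2.2). Indeed, under Property 2.2 we have $\phi_t(0)=0$ and $\phi_t(x)\ge x$, so the characteristics fill the quadrant. The converse is immediate.

When $r(\cdot,0)=1$, Equations (2.3) and (2.4) are the formulas of [3, Lemma 2.6]. In general their first terms, which account for discharge at time zero, are missing from [3]. In the fitted models $r(y,0)<1$ for all $y>0$, so $P$ alone has mass less than one.

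### 2.2 Sharpness of Property 2.3

Property 2.3 holds whenever $\epsilon_t$ is a function of $G_t$ and $t$. It also holds whenever $I_t$ is a function of $G_t$, $t$ and a random input independent of $(Y_0,\epsilon)$, since $I_t$ and $\epsilon_t$ are then conditionally independent given $G_t$. In fact, it holds for every process to which the formulas apply.

**Theorem 2.7.** *Let a triple have Property 2.2. For any realization, the following are equivalent: Property 2.3; Equation (2.3); Equation (2.4) for all $t$.*

The proof is in Appendix B.

## 3 Counterexamples to the Printed Statement

All three examples have $C^\infty$ triples with $r(\cdot,0)=1$.

### 3.1 Existence

**Example 3.1 (Condition (2.2) is not sufficient).** The triple $q=y^2$, $r=e^{-t}$, $p_0=e^{-y}$ satisfies (2.2). Its characteristics $x/(1-xt)$ blow up for all $x>0$. By Lemma 2.5 it has no realization.

The next two examples share a growth process. Let $(A,B)$ have a smooth rotation-invariant density that is positive exactly on the open disc of radius $1/2$ about the origin. Put

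$$A_t=A\cos t+B\sin t,\qquad B_t=B\cos t-A\sin t,$$

$$G_t=e^t(1+A_t),\qquad\epsilon_t=G_t'=e^t(1+A_t+B_t)>0.$$

Since $(A_t,B_t)$ has the same law as $(A,B)$, symmetry gives $E(B_t\mid G_t)=0$. Hence $q(y,t)=y$. The initial charge $1+A$ has a smooth density $p_0$.

**Example 3.2 (Condition (2.2) is not necessary).** Let $H_0$ and $H_1$ be smooth survival functions of distributions carried by $(0,1)$ and $(2,3)$ respectively. Choose $T$ with

$$\Pr(T>t\mid A,B)=\tfrac12(1-A)H_0(t)+\tfrac12(1+A)H_1(t).$$

From $A=A_t\cos t-B_t\sin t$ we get $E(A\mid G_t)=A_t\cos t$. So (2.1) holds with

$$r=\tfrac12(1-m)H_0+\tfrac12(1+m)H_1,\qquad m(y,t)=\kappa(ye^{-t}-1)\cos t,$$

where $\kappa$ is smooth, $|\kappa|\le1$, and $\kappa(a)=a$ for $|a|\le1/2$.

For $1<t<2$ and $|a|<1/2$, along the characteristic $y=(1+a)e^t$ we have $r=\frac12(1+a\cos t)$. Thus

$$Dr(G_t,t)=-\tfrac12A_t\sin t,$$

which is positive with probability $1/2$. The printed joint density is negative at those points.

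### 3.2 Uniqueness

**Example 3.3 (The distributions are not unique).** For $\theta\in\{0,1\}$, choose $T$ with

$$\Pr(T>t\mid A,B)=e^{-t}+\theta\,te^{-2t}B_t.$$

This is a survival function: it starts at $1$, tends to $0$, and has derivative at most $-e^{-t}+\frac12(1+3t)e^{-2t}<0$.

Both choices of $\theta$ realize the triple $(y,e^{-t},p_0)$, which satisfies (2.2). However,

$$E(Y_t)=1+\int_0^tE(\epsilon_sI_s)\,ds=1+t+\theta\,E(B^2)\int_0^tse^{-s}\,ds.$$

So the two distributions of $Y_t$ differ for every $t>0$. Their parts on $\{T>t\}$ agree, so the two distributions of $(Y_T,T)$ differ as well.

This failure occurs for all but degenerate triples.

**Proposition 3.4.** *Let a triple have Property 2.2. If $qP\equiv0$, then every realization satisfies (2.3) and (2.4). Otherwise some realization violates both.*

The proof is in Appendix C. Uniqueness among all realizations therefore requires that, after time zero, patients leave only where the charge is not growing.

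## 4 Discussion

The printed theorem becomes true once (2.2) is replaced by Property 2.2 and the realizations are required to have Property 2.3. The density formula of [3], completed by its mass at time zero, can thus be kept, with Property 2.3 as an explicit modelling assumption. By Proposition 3.4, that assumption does not follow from the triple for any of the models fitted there.

We have not characterized the triples that have a realization when Property 2.3 is dropped. Example 3.2 shows that they form a strictly larger class.

## Appendix A

### A.1 Proof for Lemma 2.6

We have $\epsilon_t\ge0$ and $G_t=\phi_t(X)$. Hence $\epsilon_t=q(G_t,t)$, which gives the first half of (2.1) and Property 2.3.

The function $t\mapsto r(G_t,t)$ is continuous and non-increasing, so $\{T>t\}=\{U<r(G_t,t)\}$. As $0\le r(G_t,t)\le1$ and $U$ is independent of $G_t$, the second half of (2.1) follows. ∎

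### A.2 Proof for Lemma 2.5

Fix $x\ge0$ and a time $t$ up to which $\phi_s(x)$ exists, and put $W_s=G_s-\phi_s(x)$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\delta\le1$, the chain rule and Fubini's theorem give

$$E\chi(W_{t\wedge S}/\delta)-E\chi(W_0/\delta)=\int_0^tE\left[\mathbf 1_{\{s<S\}}\,\chi'(W_s/\delta)\,\frac{\epsilon_s-q(\phi_s(x),s)}{\delta}\right]ds.$$

The integrand vanishes outside the strip $0<W_s<\delta$. On that strip $E(\epsilon_s\mid G_s)=q(G_s,s)$ is bounded, which justifies the use of Fubini's theorem.

Conditioning on $G_s$ replaces $\epsilon_s$ by $q(G_s,s)$. This uses (2.1) when $S=\infty$, and also Property 2.3 when $S=T$. On the strip, $|q(G_s,s)-q(\phi_s(x),s)|\le L\delta$, where $L$ is a local Lipschitz constant of $q$. So the right side is bounded in absolute value by

$$L\,\|\chi'\|_\infty\int_0^t\Pr(0<W_s<\delta)\,ds.$$

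Letting $\delta\downarrow0$, bounded convergence gives

$$\Pr\bigl(G_{t\wedge S}\le\phi_{t\wedge S}(x)\bigr)=F(x).\tag{A.1}$$

Suppose the characteristic has a finite lifetime $\zeta$. It then tends to $+\infty$, because $q$ is bounded on $(-\infty,0]\times[0,\zeta]$. Since $G$ is non-decreasing and finite, (A.1) with $S=\infty$ gives $F(x)\ge\Pr(G_\zeta\le\phi_t(x))\to1$ as $t\uparrow\zeta$. Hence $x\notin J$.

For $x\in J$, Equation (A.1) now reads $\Pr(Z_{t\wedge S}\le x)=F(x)$. As $F(0)=0$ and $\sup_JF=1$, the label has density $p_0$ and lies a.s. in the interior of $J$. There, continuity of $\phi$ in $x$ gives $G_{t\wedge S}=\phi_{t\wedge S}(Z_{t\wedge S})$. ∎

## Appendix B

### B.1 Proof for Theorem 2.7

Property 2.3 implies (2.3) by Theorem 2.4. By Lemma 2.5, $G_t$ has density $\tilde p(\cdot,t)$ in every realization. So (2.3) implies (2.4), as in the last step of the proof of Theorem 2.4.

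Assume (2.4) for all $t$. Since $G$ is continuous and non-decreasing, for $b>0$ we have

$$E(Y_t\wedge b)-E(Y_0\wedge b)=\int_0^tE(\epsilon_sI_s;\,G_s<b)\,ds.$$

The process of Lemma 2.6 has the same left side and the same law of each $G_s$. Comparing the two integrands, for almost every $s$ and all rational $b>0$,

$$E(\epsilon_sI_s;\,G_s<b)=E\bigl(q(G_s,s)\,r(G_s,s);\,G_s<b\bigr)<\infty.$$

These events form a $\pi$-system that generates $\sigma(G_s)$ and exhausts the sample space. Property 2.3 follows. ∎

## Appendix C

### C.1 Proof for Proposition 3.4

**The case $qP\equiv0$.** The set $N=\{(y,t):t>0,\ P(y,t)>0\}$ is open, and $q=0$ on it. In any realization, (2.1) forces $\epsilon_s=0$ a.s. on $\{(G_s,s)\in N\}$. So for $f\in C_c^1(N)$ the chain rule gives

$$E\bigl(f(Y_T,T);\,T<\infty\bigr)=\int_0^\infty E\bigl(I_s\,\partial_tf(G_s,s)\bigr)\,ds=\iint r\tilde p\,\partial_tf\,dy\,ds.$$

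Thus the law of $(Y_T,T)$ on $N$ is the same for all realizations. So is its part at $t=0$, by (2.1). So is its total mass on $0<t<\infty$, since $\Pr(T>t)=\int r\tilde p\,dy$.

For the process of Lemma 2.6, all of that last mass lies in $N$. The same therefore holds for every realization. This proves (2.3), and (2.4) follows by Theorem 2.7.

**The case $qP\not\equiv0$.** We perturb the process of Lemma 2.6 by slowly rotating a small disc in its sample space.

Choose $x_0\in O$ and $t_0>0$ with $q>0>Dr$ at $(\phi_{t_0}(x_0),t_0)$. Let $Q$ be the quantile function of $p_0$, and discard the null set of $v$ with $Q(v)\notin O$. Put

$$\Gamma(v,t)=\phi_t(Q(v)),\qquad\rho(v,t)=r(\Gamma(v,t),t),\qquad v_0=F(x_0),\qquad u_0=\rho(v_0,t_0).$$

The function $\Gamma$ is strictly increasing in $v$. Also $0<u_0<1$, because $\rho(v_0,\cdot)$ takes values in $[0,1]$ and has negative derivative at $t_0>0$.

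Choose a closed disc $K\subset(0,1)^2$ centred at $(v_0,u_0)$ and a time $t_1>t_0$. Take $K$ and $t_1-t_0$ small enough that, for $(v,u)\in K$ and $t\in[t_0,t_1]$, the functions $\Gamma$ and $\rho$ are $C^1$ with

$$\partial_v\Gamma>0,\qquad\partial_t\Gamma>0,\qquad\partial_t\rho<0.$$

Let $(V_0,U_0)$ be uniform on the unit square. The point $(V_t,U_t)$ stays at rest, except that during $[t_0,t_1)$ the points of $K$ rotate according to

$$V_t'=\alpha(U_t-u_0),\qquad U_t'=-\alpha(V_t-v_0).$$

Rotation preserves area, so $(V_t,U_t)$ is uniform for every $t$.

For small $\alpha>0$, the path $G_t=\Gamma(V_t,t)$ is non-decreasing and $\rho(V_t,t)-U_t$ is non-increasing. During the rotation this follows from the strict inequalities and compactness. At rest it follows from Property 2.2.

Let $T=\inf\{t:\rho(V_t,t)\le U_t\}$, so that $I_t=\mathbf 1_{\{U_t<\rho(V_t,t)\}}$. Let $\epsilon_t$ be the right derivative of $G_t$:

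$$\epsilon_t=q(G_t,t)+\alpha\,\partial_v\Gamma(V_t,t)\,(U_t-u_0)\,\mathbf 1_K(V_t,U_t)\,\mathbf 1_{[t_0,t_1)}(t).$$

Conditioning on $G_t$ is the same as conditioning on $V_t$, and leaves $U_t$ uniform. Hence $E(I_t\mid G_t)=r(G_t,t)$. Every vertical chord of $K$ is symmetric about $u_0$, so $E(\epsilon_t\mid G_t)=q(G_t,t)$. The process therefore realizes the triple.

For $t\in[t_0,t_1)$, however,

$$E(\epsilon_tI_t\mid G_t)-(qr)(G_t,t)=\alpha\,\partial_v\Gamma(V_t,t)\int_0^{\rho(V_t,t)}(u-u_0)\,\mathbf 1_K(V_t,u)\,du.$$

This is strictly negative whenever $(V_t,\rho(V_t,t))$ is interior to $K$, and in particular whenever $(V_t,t)$ is close to $(v_0,t_0)$. So Property 2.3 fails, and by Theorem 2.7 so do (2.3) and (2.4). ∎
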